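\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Robust 0-1 problems with several discrete\\ uncertainty budgets: exact approximation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study min-max cost minimization over an arbitrary family of item sets. Each cost either keeps its non-negative nominal value or rises by a given amount, and the set of raised costs must respect a fixed number $s$ of weighted budgets. Given an $\alpha$-approximate solver for the nominal problem, we obtain the ratio
$$\frac{s}{1-e^{-s/\alpha}}+\varepsilon$$
in polynomial time, for all fixed $s$, $\alpha$ and $\varepsilon>0$. The constant is optimal: an algorithm that sees the family only through the solver needs exponentially many calls to improve it by a fixed amount. For shortest paths and spanning trees we obtain the ratio $s+\varepsilon$, and prove that every ratio below $s$ is NP-hard if $s\ge2$. For minimum source-sink cuts the threshold is $s/(1-e^{-s})$, assuming the Small-Set Expansion Hypothesis and P $\ne$ NP. The lower bounds use weights encoded in binary.
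\end{abstract}

{\bf Keywords:} robust optimization -- budgeted uncertainty -- approximation algorithm -- oracle complexity -- hardness of approximation

\section{Introduction and literature review}

Bertsimas and Sim \cite{BS} prove that a 0-1 minimization problem in which at most $\Gamma$ of the $n$ costs can rise reduces to $n+1$ nominal problems. Their reduction also preserves approximation ratios. Poss \cite{Poss} extends it to continuous deviations limited by a fixed number $s$ of weighted budgets, and Elbassioni \cite{Elb} gives an approximate version with fewer nominal problems. In all these models the {\it adversary}, who chooses the worst costs, solves a linear program.

Lhomme et al. \cite{LBGKP} consider selection problems in which a deviation is indivisible and its contribution to the budget depends on the item. The adversary then solves a 0-1 knapsack problem, and the robust problem becomes $\Sigma_2^p$-hard. They propose approximation schemes, and weighted uncertainty in other decision problems, as directions for research. Their hardness result makes an exact analogue of the theorem in \cite{BS} implausible. We determine how much of that theorem survives approximately, for every fixed number of weighted budgets.

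The closest results concern knapsack interdiction, where the feasible sets of the decision maker are themselves given by knapsack constraints. Caprara et al. \cite{CCLW} give a polynomial-time approximation scheme (PTAS) when the adversary has one budget and its profits equal its weights. Chen et al. \cite{CWZ} obtain the ratio $s+\varepsilon$ for $s$ budgets and show NP-hardness below $4/3$ for $s\ge2$. Weninger \cite{Wen} obtains $s+1+\varepsilon$ much faster by dualizing the linear relaxation of the adversary's problem. This last approach works for any nominal problem with an $\alpha$-approximate solver and gives the ratio $(s+1)\alpha$. A more careful count gives $s+\alpha$, because the solver's error affects only the reduced costs, whose total for an optimal solution is at most the optimum. We are not aware of a published matching lower bound or of a better published general ratio.

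We show that the exact answer is
\begin{equation}\label{rho}
\rho(s,\alpha)=\frac{s}{1-e^{-s/\alpha}}.
\end{equation}
This number lies strictly between $\max\{s,\alpha+s/2\}$ and $s+\alpha$. For an exact solver and $s=1,2,3,4$, it is about $1.582$, $2.313$, $3.157$ and $4.075$.

The problem is formulated in the next section. In Section~\ref{SecAlg}, we attain $\rho(s,\alpha)+\varepsilon$ for every nominal problem and all fixed $s$, $\alpha$ and $\varepsilon$. We also attain $\max\{s,\beta\}+\varepsilon$ whenever the min-max problem with any fixed number of explicit scenarios is $\beta$-approximable. The latter result extends the ratio $s+\varepsilon$ of \cite{CWZ} to shortest paths, spanning trees and the selection problems of \cite{LBGKP}.

Section~\ref{SecLow} contains three matching lower bounds, all with weights encoded in binary. The first is unconditional and concerns algorithms that use the solver as a black box. The second shows that, for $s\ge2$, no ratio below $s$ is possible for shortest paths or spanning trees unless P = NP. The third shows that $\rho(s,1)$ is the threshold for minimum source-sink cuts under the Small-Set Expansion Hypothesis. A table of the results concludes the paper.

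\section{Formulating the problem}

Let $N=\{1,\ldots,n\}$, and let $X$ be a non-empty family of subsets of $N$. Item $i$ has a nominal cost $c_i$, a deviation $d_i$ and a weight vector $w_i=(w_{i1},\ldots,w_{is})$. All these numbers are non-negative and rational. The budgets $\Gamma_1,\ldots,\Gamma_s$ are positive and rational. We write $c(S)=\sum_{i\in S}c_i$, and similarly for other item data. The {\it load} of a set $A$ in budget $r$ is $w_r(A)=\sum_{i\in A}w_{ir}$. The set $A$ is an {\it attack} if $w_r(A)\le\Gamma_r$ for all $r$.

\medskip
{\bf Problem} {\sc Multi-Dis}$(s)$ (discrete uncertainty with $s$ weighted budgets):
$$\OPT=\min_{S\in X}R(S),\qquad R(S)=c(S)+\max\{d(A): A\subseteq S \text{ is an attack}\}.$$

For $s=1$, the choices $w_{i1}=1$ and $w_{i1}=d_i$ give the cardinality and volume budgets of \cite{LBGKP}, and arbitrary weights give the weighted discrete variants considered there. An item with a fixed cost has $d_i=0$.

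An {\it $\alpha$-solver}, $\alpha\ge1$, receives a rational vector $\ell\ge0$ and returns a set $S\in X$ with $\ell(S)\le\alpha\min_{S'\in X}\ell(S')$. The {\it $K$-scenario problem} is to minimize $\max_{1\le j\le K}\ell^j(S)$ over $S\in X$ for given non-negative vectors $\ell^1,\ldots,\ell^K$. A {\it $\gamma$-approximate} solution of {\sc Multi-Dis}$(s)$ is a set $S\in X$ with $R(S)\le\gamma\,\OPT$. We denote $\max\{x,0\}$ by $x^+$.

\section{Approximation algorithms}\label{SecAlg}

Fix $\eta\in(0,1/(6s)]$ such that $M=1/\eta$ is an integer. Scale the weights so that every budget equals 1. If an item exceeds a budget by itself, set its deviation and its weights to zero. Every singleton is now an attack, and so
$$(c+d)(S)/n\le R(S)\le(c+d)(S).$$
A solver call with costs $c+d$ returns a set of some cost $U$, where $U/(\alpha n)\le\OPT\le U$. If $U=0$, this set is optimal. Otherwise, by trying $O(M\log(2\alpha n))$ common scaling factors for $c$ and $d$, we can assume that
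$$\OPT\le1\le(1+\eta)\OPT .$$

Let $S^*$ be an optimal solution. Item $i$ is {\it small} if $d_i\le\eta$ and {\it large} otherwise. We first derive a bounded amount of information from $S^*$. The algorithms will enumerate all possibilities for it.

\subsection{Small items}

Let $T$ be the set of small items of $S^*$. For $t\in[0,1]^s$, define
$$LP(t)=\max\Big\{\sum_{i\in T}d_iy_i:\ \sum_{i\in T}w_iy_i\le t,\ y\in[0,1]^T\Big\}.$$
Let $y$ be optimal for $t=\mathbf 1$, and put $V=LP(\mathbf1)$. The dual problem is to minimize $\sum_r\lambda_r+\sum_{i\in T}(d_i-\lambda\cdot w_i)^+$ over $\lambda\ge0$. Choose a minimizer $\lambda$ that is a vertex of the arrangement of the hyperplanes $\lambda\cdot w_i=d_i$, $i\in N$, and $\lambda_r=0$, $r=1,\ldots,s$.

Put $e_i=(d_i-\lambda\cdot w_i)^+$ for every small item of $N$, and $e_i=0$ for every large item. By complementary slackness, for $i\in T$ and every $r$,
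\begin{equation}\label{CS}
e_i>0\Rightarrow y_i=1,\qquad y_i>0\Rightarrow d_i=e_i+\lambda\cdot w_i,\qquad
\lambda_r>0\Rightarrow\sum_{j\in T}w_{jr}y_j=1.
\end{equation}
In particular, $e(S^*)\le V$.

For every budget $r$ and $t,u\in[0,1]$, define
$$H_r(t)=\max\Big\{\sum_{i\in T}d_iz_i:\ 0\le z\le y,\ \sum_{i\in T}w_{ir}z_i\le t\Big\},\qquad \psi_r(u)=V-H_r(1-u).$$
Thus $\psi_r(u)$ is the value that $y$ must give up to leave $u$ units of budget $r$ free. The function $H_r$ is concave and non-decreasing, and $H_r(1)=V$. Hence $\psi_r$ is convex and non-decreasing, with $\psi_r(0)=0$ and $\psi_r(1)\le V$.

Finally, put $b=1+s\eta-c(S^*)-V$ and
$$\Lambda_r=\{0\}\cup\{e_i/w_{ir}: i\in N,\ w_{ir}>0\},\qquad a^r_i(\mu)=c_i+(e_i-\mu w_{ir})^+ .$$
We write $a^r(S,\mu)=\sum_{i\in S}a_i^r(\mu)$.

\begin{property}\label{PSmall}
{\rm (i)} Every attack $L\subseteq S^*$ consisting of large items satisfies
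$$d(L)\le b+\sum_{r=1}^s\psi_r(w_r(L)).$$
In particular, $b\ge0$ and $V\le2$.

{\rm (ii)} For every $r$ and $t\in[0,1]$, there is $\mu\in\Lambda_r$ such that
$$c(S^*)+H_r(t)\ge(\lambda_r+\mu)t+a^r(S^*,\mu).$$
\end{property}

\begin{proof}
(i) Let $z^r$ attain $H_r(1-w_r(L))$, and let $z$ be the componentwise minimum of $z^1,\ldots,z^s$. Then $z$ is feasible for $LP(\mathbf1-w(L))$, and $y-z\le\sum_r(y-z^r)$. Therefore,
$$LP(\mathbf1-w(L))\ge V-\sum_r\psi_r(w_r(L)).$$
An optimal basic solution of this linear program has at most $s$ fractional components. Rounding them down loses at most $s\eta$ and gives a subset of $T$ that forms an attack together with $L$. Since $R(S^*)\le1$, the inequality follows. The choice $L=\varnothing$ gives $b\ge0$, and hence $V\le1+s\eta\le2$.

(ii) Maximize $\sum_{i\in T}e_iz_i$ over $z\in[0,1]^T$ subject to $\sum_{i\in T}w_{ir}z_i\le t$. By duality, the maximum equals $\mu t+\sum_{i\in T}(e_i-\mu w_{ir})^+$ for some $\mu\in\Lambda_r$. Choose a maximizer $z$ that vanishes where $e_i=0$. Then $z\le y$ by (\ref{CS}). If $\lambda_r>0$, increase $z$, keeping $z\le y$, until its load in budget $r$ is exactly $t$. This is possible by (\ref{CS}), and it does not decrease $\sum_ie_iz_i$. Using (\ref{CS}) once more, we obtain
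$$H_r(t)\ge\sum_{i\in T}d_iz_i\ge\sum_{i\in T}e_iz_i+\lambda_rt.$$
Adding $c(S^*)$ completes the proof.
\end{proof}

\subsection{Large items}

As in \cite{CWZ}, we will guess the lightest large items of $S^*$ in each of several classes. With more than one budget, no item of a class need be lightest in all budgets. The next property allows us to treat only one budget exactly at a time.

\begin{property}\label{PSplit}
Every attack can be partitioned into at most $s$ sets, each of which is a singleton or has load at most $2/3$ in all budgets except possibly one.
\end{property}

\begin{proof}
Let $P$ be the part of the attack not yet assigned. Call budget $r$ {\it tight} if $w_r(P)>2/3$. While at least two budgets are tight, choose an inclusion-minimal set $Q\subseteq P$ whose load in some tight budget is at least $1/3$, and make it a part.

If $|Q|\ge2$, then $Q$ is a union of two proper subsets. Each has load less than $1/3$ in every tight budget, so $Q$ has load at most $2/3$ in all budgets. Removing $Q$ from $P$ reduces the number of tight budgets, because all loads are at most 1. After at most $s-1$ steps, the remaining set is the last part.
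\end{proof}

The {\it type} of a large item $i$ with $d_i\le1$ consists of the integers
$$\lfloor d_i/\eta^2\rfloor,\qquad\lfloor w_{ir}/\eta^2\rfloor,\qquad\lfloor\psi_r(w_{ir})/\eta\rfloor,\qquad r=1,\ldots,s.$$
There are $M^{O(s)}$ types. For a type $\theta$ and a budget $r$, let $K_{\theta r}$ consist of $M$ items of this type in $S^*$ with the smallest weights in budget $r$. If there are fewer than $M$ such items, take all of them.

A large item $i$ of type $\theta$ is {\it allowed} if, for every $r$, either $i\in K_{\theta r}$, or $|K_{\theta r}|=M$ and $w_{ir}\ge w_{jr}$ for all $j\in K_{\theta r}$. All small items are allowed. Items with $d_i>1$ are not allowed. Note that every item of $S^*$ is allowed.

\begin{property}\label{PLarge}
Let $L$ be an attack consisting of allowed large items, not necessarily from $S^*$, and let $t_r=1-w_r(L)$. Then
$$d(L)\le s-\sum_{r=1}^s\big(c(S^*)+H_r(t_r)\big)+14s^2\eta .$$
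\end{property}

\begin{proof}
Fix a budget $r_0$. Any set of at most $M$ allowed large items can be mapped injectively into $S^*$ so that types are preserved and no weight in budget $r_0$ increases. Indeed, for every type $\theta$, keep the items that belong to $K_{\theta r_0}$ and map the others to unused members of $K_{\theta r_0}$.

Partition $L$ as in Property~\ref{PSplit}. We claim that every part $Q$ satisfies
\begin{equation}\label{part}
d(Q)\le b+\sum_r\psi_r(w_r(Q))+13s\eta .
\end{equation}
If $Q$ is a singleton, its image is an attack in $S^*$. Equality of types changes the deviation by at most $\eta^2$ and each value $\psi_r$ by at most $\eta$. Thus (\ref{part}) follows from Property~\ref{PSmall}(i).

Otherwise, choose $r_0$ so that $w_r(Q)\le2/3$ for $r\ne r_0$. The image of any subset of $Q$ with at most $M$ items is an attack: its load in budget $r_0$ does not increase, and its other loads are at most $2/3+M\eta^2\le5/6$. An attack in $S^*$ cannot contain $M$ large items, because $R(S^*)\le1$. Hence $|Q|<M$, and all of $Q$ can be mapped to an attack $Q'\subseteq S^*$. We have
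$$d(Q)\le d(Q')+\eta,\qquad w_{r_0}(Q')\le w_{r_0}(Q),\qquad w_r(Q')\le w_r(Q)+\eta\quad(r\ne r_0).$$
Since $\psi_r$ is convex and takes values in $[0,2]$, its slope on $[0,5/6]$ is at most 12. Therefore $\psi_r(w_r(Q'))\le\psi_r(w_r(Q))+12\eta$ for every $r$. Applying Property~\ref{PSmall}(i) to $Q'$ gives (\ref{part}).

A convex function vanishing at zero is superadditive. Summing (\ref{part}) over at most $s$ parts and using $b\ge0$, we obtain
$$d(L)\le sb+\sum_r\psi_r(w_r(L))+13s^2\eta.$$
It remains to substitute the definitions of $b$ and $\psi_r$.
\end{proof}

\subsection{Reduction to nominal problems}

For $\mu\in\Lambda_r$, let $h_r(\mu)$ be $a^r(S^*,\mu)$ rounded up to a multiple of $\eta$. The function $h_r$ is non-increasing. Since $a^r(S^*,0)\le c(S^*)+V\le1+s\eta$, its values lie in $[0,1+s\eta]$.

\begin{property}\label{PBound}
Every set $S$ of allowed items satisfies
$$R(S)\le s+15s^2\eta+\max_{\mu\in\Lambda_1\times\cdots\times\Lambda_s}\Big\{\sum_{i\in S}\min_ra_i^r(\mu_r)-\sum_{r=1}^sh_r(\mu_r)\Big\}.$$
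\end{property}

\begin{proof}
Split a worst attack in $S$ into its large items $L$ and its small items $B$. Put $t=\mathbf1-w(L)$, and choose $\mu_r$ for $t_r$ according to Property~\ref{PSmall}(ii). Property~\ref{PLarge} gives
$$d(L)\le s+14s^2\eta-(\lambda+\mu)\cdot t-\sum_ra^r(S^*,\mu_r).$$
Every small item satisfies
$$d_i\le(\lambda+\mu)\cdot w_i+(e_i-\mu\cdot w_i)^+\le(\lambda+\mu)\cdot w_i+\min_r(e_i-\mu_rw_{ir})^+.$$
As $w(B)\le t$, it follows that
$$c(S)+d(B)\le(\lambda+\mu)\cdot t+\sum_{i\in S}\min_ra_i^r(\mu_r).$$
Add the bounds on $d(L)$ and on $c(S)+d(B)$, and use $a^r(S^*,\mu_r)\ge h_r(\mu_r)-\eta$.
\end{proof}

The algorithms need only the following information:
\begin{itemize}
\item the scaling factor and the vertex $\lambda$;
\item the functions $h_r$ and $w_{ir}\mapsto\lfloor\psi_r(w_{ir})/\eta\rfloor$, each of which is monotone, has at most $n+1$ arguments and takes $O(M)$ values;
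\item the sets $K_{\theta r}$.
\end{itemize}
For fixed $\alpha$, there are $n^{M^{O(s)}}$ possible guesses. Each guess will produce a member of $X$. We evaluate all these candidates within a factor $1+\eta$ by the PTAS for the $s$-dimensional knapsack problem \cite{FC}, and return the best one. Thus it suffices to analyze the correct guess.

\begin{theorem}\label{TUpper}
Fix $s\ge1$, $\alpha\ge1$ and $\varepsilon>0$. For every family $X$, a $(\rho(s,\alpha)+\varepsilon)$-approximate solution of {\sc Multi-Dis}$(s)$ can be found in polynomial time with polynomially many calls to an $\alpha$-solver.
\end{theorem}

\begin{proof}
Put $\sigma^*=\rho(s,\alpha)-s=s/(e^{s/\alpha}-1)$. Choose a rational $\sigma$ between $(1+s\eta)\sigma^*$ and $(1+s\eta)\sigma^*+\eta$. Call the solver with the costs
\begin{equation}\label{price}
\ell_i=\frac1s\sum_{r=1}^s\ \max_{\mu\in\Lambda_r}\frac{a_i^r(\mu)}{\sigma+s\,h_r(\mu)}
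\end{equation}
for allowed items, and $\ell_i=2$ for the other items.

We first bound $\ell(S^*)$. Fix $r$, and list $\Lambda_r$ as $\mu^1>\mu^2>\cdots$. Let $\Delta_{i1}=a_i^r(\mu^1)$ and $\Delta_{ij}=a_i^r(\mu^j)-a_i^r(\mu^{j-1})$ for $j>1$. These numbers are non-negative. Put $A_0=0$ and $A_j=a^r(S^*,\mu^j)$. The sequence $A_j$ is non-decreasing, and $A_j\le h_r(\mu^j)\le1+s\eta$. Hence
$$\max_{\mu\in\Lambda_r}\frac{a_i^r(\mu)}{\sigma+s\,h_r(\mu)}\le\sum_j\frac{\Delta_{ij}}{\sigma+sA_j}.$$
The sum of the right-hand side over $i\in S^*$ is
$$\sum_j\frac{A_j-A_{j-1}}{\sigma+sA_j}\le\int_0^{1+s\eta}\frac{dx}{\sigma+sx}\le\frac1s\ln\Big(1+\frac s{\sigma^*}\Big)=\frac1\alpha .$$
Averaging over $r$ gives $\ell(S^*)\le1/\alpha$. The solver therefore returns a set $S$ with $\ell(S)\le1$. In particular, all its items are allowed.

Consider any $\mu\in\Lambda_1\times\cdots\times\Lambda_s$. By (\ref{price}) and the convexity of $x\mapsto1/x$,
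$$\ell_i\ge\Big(\min_ra_i^r(\mu_r)\Big)\cdot\frac1s\sum_r\frac1{\sigma+s\,h_r(\mu_r)}\ge\frac{\min_ra_i^r(\mu_r)}{\sigma+\sum_rh_r(\mu_r)}.$$
Summing over $i\in S$ shows that the maximum in Property~\ref{PBound} is at most $\sigma$. Thus $R(S)\le s+\sigma+15s^2\eta$. The final ratio is at most $(1+\eta)^2(s+\sigma+15s^2\eta)$, which tends to $\rho(s,\alpha)$ as $\eta\to0$.
\end{proof}

\begin{theorem}\label{TScen}
Fix $s\ge1$, $\beta\ge1$ and $\varepsilon>0$. Suppose that, for every fixed $K$, the $K$-scenario problem over $X$ has a polynomial-time $\beta$-approximation algorithm. Then {\sc Multi-Dis}$(s)$ has a polynomial-time $(\max\{s,\beta\}+\varepsilon)$-approximation algorithm.
\end{theorem}

\begin{proof}
The case $K=1$ supplies the solver needed for scaling. For each budget $r$ and each value $h$ taken by $h_r$, let $\mu$ be the smallest element of $\Lambda_r$ with $h_r(\mu)=h$. Create a scenario with costs $a_i^r(\mu)/(h+\eta)$ for allowed items and $\beta+1$ for the others. There are $O(sM)$ scenarios, and $S^*$ costs at most 1 in each of them.

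The assumed algorithm returns a set $S$ that costs at most $\beta$ in each scenario. All its items are allowed. By monotonicity in $\mu$, we have $a^r(S,\mu)\le\beta(h_r(\mu)+\eta)$ for all $r$ and $\mu\in\Lambda_r$. In Property~\ref{PBound}, let $h$ be the smallest of the numbers $h_r(\mu_r)$. The expression under the maximum is at most
$$\beta(h+\eta)-sh\le(\beta-s)^+(1+s\eta)+\beta\eta .$$
The resulting ratio tends to $\max\{s,\beta\}$ as $\eta\to0$.
\end{proof}

For fixed $K$, the $K$-scenario shortest path and spanning tree problems admit fully polynomial-time approximation schemes \cite{ABV}. So do the two kinds of selection problems in \cite{LBGKP}. For them, guess the optimum, round the costs, and use dynamic programming over the items, with states recording the cardinality counters and the $K$ accumulated costs.

\begin{corollary}\label{CPath}
For fixed $s\ge1$ and $\varepsilon>0$, {\sc Multi-Dis}$(s)$ has a polynomial-time $(s+\varepsilon)$-approximation algorithm for shortest paths, spanning trees and the selection problems of \cite{LBGKP}. In particular, the $\Sigma_2^p$-hard single-budget problems of \cite{LBGKP} admit a PTAS.
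\end{corollary}

\section{Lower bounds}\label{SecLow}

All three lower bounds use the same weights. Every item receives a {\it scale} $\tau\in\{1,\ldots,\bar\tau\}$, where $\bar\tau\le n$. It is either {\it regular}, or a {\it guard} with a {\it direction} $r\in\{1,\ldots,s\}$. Put $W=n+1$, and let every budget equal $\Gamma=2nW^{\bar\tau}+1$. All weights of an item of scale $\tau$ equal $W^\tau$, except that a guard has weight $\Gamma-nW^\tau$ in its direction. These numbers have $O(n\log n)$ bits.

\begin{property}\label{PGuard}
A set is an attack if and only if it contains no guard, or its guards have a common scale $\tau$ and distinct directions and its regular items have scales at most $\tau$.
\end{property}

\begin{proof}
A guard of scale $\tau$ and direction $r$ leaves $nW^\tau$ units of budget $r$. This excludes every item of a larger scale and every other guard of direction $r$, which proves necessity. Conversely, a set of the stated form has load at most $(\Gamma-nW^\tau)+nW^\tau$ in the direction of each of its guards, and at most $nW^{\bar\tau}$ in every other budget.
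\end{proof}

We also use the following calculation. Let $\sigma$ be rational with $0<\sigma<\rho(s,\alpha)-s$. For a positive integer $J$, put $z_j=1/(sj+\sigma J)$, $j=1,\ldots,J$. Then $z_j\le1$, and
\begin{equation}\label{sum}
\lim_{J\to\infty}\sum_{j=1}^Jz_j=\int_0^1\frac{dx}{sx+\sigma}=\frac1s\ln\Big(1+\frac s\sigma\Big)>\frac1\alpha .
\end{equation}

\subsection{Black-box algorithms}

The next proof hides a random solution from the algorithm. This is a standard method for oracle lower bounds, see, {\it e.g.}, Svitkina and Fleischer \cite{SF}.

\begin{theorem}\label{TOracle}
Fix $s\ge1$, $\alpha\ge1$ and $\varepsilon>0$. Consider a randomized algorithm that accesses $X$ only through an $\alpha$-solver and, on every instance of {\sc Multi-Dis}$(s)$, returns a $(\rho(s,\alpha)-\varepsilon)$-approximate solution with probability at least $1/2$. It makes $2^{\Omega(n)}$ solver calls in the worst case, even if $c=0$.
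\end{theorem}

\begin{proof}
Choose $\sigma$ as above with $s+\sigma>\rho(s,\alpha)-\varepsilon$. By (\ref{sum}), we can fix $J$ and a rational $\gamma\in(0,1)$ with $\alpha(1-\gamma)\sum_jz_j\ge1$. Fix an integer $q\ge2^{(1/z_J+1)/\gamma}$. Let $k$ be a large multiple of $s$ for which $\gamma k$ and all the numbers $m_j=k/z_j$ are integers. Note that $m_j\le kq$.

There are $J$ levels of items. Level $j$ contains an array of regular items with $k$ rows and $q$ columns. These items have a common scale and deviation $1/(Jk)$. The level also contains $k$ {\it teams}. A team has its own scale and consists of $s$ guards, one of each direction, with deviation $1-j/J$. Scales increase in the order: array 1, teams of level 1, array 2, teams of level 2, and so on. Thus $n=Jk(q+s)=\Theta(k)$.

A {\it decoy} of level $j$ consists of one team of that level and $m_j$ items of array $j$. By Property~\ref{PGuard}, it is an attack, and its total deviation is
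$$s(1-j/J)+m_j/(Jk)=s+\sigma .$$
Form a random set $P$ by choosing, independently and uniformly, one guard from every team and one item from every row of every array. An attack in $P$ contains at most one guard. If that guard has level $j$, the regular items of the attack contribute at most $j/J$. Hence $R(P)=1$. Let $X$ consist of $P$, all decoys, and all their supersets.

Fix a vector $\ell\ge0$, and let $D$ be the smallest $\ell$-cost of a decoy. We claim that
\begin{equation}\label{hide}
\Pr[\alpha\,\ell(P)<D]\le2^{-\Omega(k)} .
\end{equation}
Let $g_j$ be the smallest cost of a team of level $j$. Let $C_j$ consist of $m_j$ cheapest items of array $j$, and let $\pi_j$ be the largest cost in $C_j$. Then $D\le g_j+m_j\pi_j$.

Mark a most expensive guard in every team. At level $j$, each marked guard costs at least $g_j/s$. Splitting the teams into $s$ equal groups shows that $P$ contains at least $s$ marked guards of this level, except with probability at most $s(1-1/s)^{k/s}$. In that case its guards of level $j$ cost at least $g_j$.

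A union bound over the subsets of $C_j$ of size $\gamma k$ shows that $|P\cap C_j|\le\gamma k$, except with probability at most $2^{m_j}q^{-\gamma k}\le2^{-k}$. In that case the items of $P$ in array $j$ cost at least $(1-\gamma)k\pi_j$. If none of the $2J$ exceptions occurs, then
$$\ell(P)\ge\sum_j\big(g_j+(1-\gamma)k\pi_j\big)\ge(1-\gamma)\sum_jz_j(g_j+m_j\pi_j)\ge D/\alpha .$$
This proves (\ref{hide}).

Let the solver return a cheapest decoy, with fixed tie-breaking, if $D\le\alpha\,\ell(P)$, and return $P$ otherwise. This is a valid $\alpha$-solver. Suppose that the algorithm makes at most $F$ calls. Fix its random choices, and consider the run in which every answer is a cheapest decoy, stopping it if it attempts more than $F$ calls. The queries and the output of this run do not depend on $P$. The actual run is the same unless one of these queries satisfies $\alpha\,\ell(P)<D$.

A successful output contains no decoy, so it contains $P$. The vector that equals 0 on such an output and 1 elsewhere also satisfies $\alpha\,\ell(P)<D$. By (\ref{hide}), the success probability, averaged over $P$, is therefore at most $(F+1)2^{-\Omega(k)}$. Hence $F=2^{\Omega(n)}$.
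\end{proof}

Since this family $X$ is closed under taking supersets, allowing negative costs in the calls to an exact solver would not help.

\subsection{Shortest paths and spanning trees}

We use the hardness of {\sc Label Cover} \cite{ALMSS,Raz}. An instance is a graph with a non-empty relation $C_{uv}\subseteq\Sigma\times\Sigma$ for every edge $uv$. A labeling of the vertices satisfies $uv$ if its pair of labels belongs to $C_{uv}$. For every $\delta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\delta$ can be satisfied.

Given disjoint groups of guards, a {\it selection} contains exactly one guard from each group.

\begin{property}\label{PLC}
Fix $s\ge1$ and a problem in NP. Every instance of it can be transformed in polynomial time into groups of guards with the following properties. For a yes-instance, some selection uses at most one direction at each scale. For a no-instance, every selection uses all $s$ directions at some scale.
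\end{property}

\begin{proof}
For $s=1$, a single guard suffices. Let $s\ge2$, and first reduce to {\sc Label Cover} with $\delta=1/s^2$. We encode labels by a long code \cite{BGS} over $s$ symbols. Introduce a scale for every pair $(v,\varphi)$, where $v$ is a vertex and $\varphi:\Sigma\to\{1,\ldots,s\}$. A {\it literal} $(v,\varphi,r)$ stands for a guard of this scale and direction $r$. It is {\it true} for a label $a$ of $v$ if $\varphi(a)=r$.

A {\it clause} of an edge $uv$ is a set of literals of $u$ and $v$ that contains a true literal for every pair of labels in $C_{uv}$. For every clause of every edge, create a group with a new guard for each literal of the clause. Each edge has a bounded number of clauses.

If a labeling satisfies all edges, select a true literal in every group. At scale $(v,\varphi)$, the only direction used is the value of $\varphi$ at the label of $v$.

Conversely, suppose that a selection misses a direction $f(v,\varphi)$ at every scale. Define
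$$\Sigma_v=\{a\in\Sigma:\ \varphi(a)\ne f(v,\varphi)\text{ for all }\varphi\}.$$
Then $|\Sigma_v|\le s-1$, because otherwise some $\varphi$ would map $\Sigma_v$ onto $\{1,\ldots,s\}$.

Moreover, $C_{uv}$ meets $\Sigma_u\times\Sigma_v$ for every edge $uv$. If it did not, the missed literals $(u,\varphi,f(u,\varphi))$ and $(v,\varphi,f(v,\varphi))$, over all $\varphi$, would form a clause. One of them would then be selected, a contradiction. Choosing labels uniformly from the sets $\Sigma_v$ satisfies an expected fraction of at least $1/(s-1)^2>\delta$ of the edges. Hence the instance is not a no-instance.
\end{proof}

\begin{theorem}\label{TPath}
Fix $s\ge2$. For shortest paths and for spanning trees, it is NP-hard to distinguish instances of {\sc Multi-Dis}$(s)$ with $\OPT=1$ from instances with $\OPT=s$. This holds on series-parallel multigraphs with $c_i=0$ and $d_i=1$, $i\in N$, and weights encoded in binary.
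\end{theorem}

\begin{proof}
Apply Property~\ref{PLC} to an NP-complete problem. Represent every group by parallel edges, and connect the groups in series. Both the end-to-end paths and the spanning trees are exactly the selections. By Property~\ref{PGuard}, the value of a selection is the largest number of directions that it uses at one scale.
\end{proof}

\subsection{Minimum cuts}

Here the items are the edges of an undirected graph, and $X$ consists of the cuts separating a given source from a given sink. The nominal problem is polynomially solvable, so Theorem~\ref{TUpper} gives the ratio $\rho(s,1)+\varepsilon$.

The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer \cite{RS} states that, for every $\xi>0$, there is $\delta>0$ such that it is NP-hard to distinguish regular graphs in which some set of a fraction $\delta$ of the vertices has edge expansion at most $\xi$ from those in which all such sets have expansion at least $1-\xi$.

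We use the following consequence, due to Raghavendra et al. \cite[Theorem 3.5 and Remark 3.4]{RST}. Let $G$ be an edge-weighted graph whose weighted degrees $\nu(v)$ sum to one. The {\it volume} of a vertex set is the sum of its degrees. For every integer $q\ge2$ and every $\gamma\in(0,1/q]$, there is $\kappa>0$ such that, for all sufficiently small $\zeta>0$, SSEH implies that the following cases are NP-hard to distinguish.
\begin{itemize}
\item {\it Yes:} the vertices can be partitioned into $q$ sets of volume $1/q$, and the edges between different sets have total weight at most $2\zeta$.
\item {\it No:} the edges leaving any set of volume in $[\gamma,1-\gamma]$ have total weight at least $\kappa\sqrt\zeta$.
\end{itemize}

\begin{theorem}\label{TCut}
Fix $s\ge1$ and $\varepsilon>0$. Assuming SSEH, it is NP-hard to approximate {\sc Multi-Dis}$(s)$ for undirected source-sink cuts within $\rho(s,1)-\varepsilon$, with weights encoded in binary.
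\end{theorem}

\begin{proof}
Choose a rational $\sigma\in(0,\rho(s,1)-s)$ with $s+\sigma>\rho(s,1)-\varepsilon$. By (\ref{sum}), fix $J$ with $\sum_jz_j>1$. Choose $q\ge2$ and non-negative integers $q_j\le qz_j$ with $\sum_jq_j=q$. Next choose $\gamma\le1/q$, and then $\zeta$ with $\zeta^{1/4}$ rational, so small that
\begin{equation}\label{gap}
\kappa\sqrt\zeta>2\zeta,\qquad\kappa\zeta^{-1/4}\ge s+\sigma,\qquad
\frac{(1-2\gamma)(s+\sigma)}{1+2J\zeta^{1/4}}>\rho(s,1)-\varepsilon .
\end{equation}
The Yes condition is a property in NP. By the first inequality in (\ref{gap}), it fails in the No case. Apply Property~\ref{PLC} to it to obtain groups of guards.

Take $J-1$ copies of $G$, called {\it layers}, with vertices $(v,j)$, $1\le j<J$. An edge inside a layer is regular, has scale 1 and deviation 0, and its nominal cost is $\zeta^{-3/4}$ times its weight in $G$. All other nominal costs are zero. Let every $(v,0)$ denote the source and every $(v,J)$ the sink.

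For each $v$ and $j=1,\ldots,J$, join $(v,j-1)$ and $(v,j)$ by a regular edge of {\it level} $j$ with deviation $\nu(v)(sj/J+\sigma)$. For each level $j$, add a copy of the groups of guards, with new scales and deviations $1-j/J$. Represent each group by a separate path from the source to the sink. The regular edges of one level have a common scale. Scales increase in the order: regular edges of level 1, guards of level 1, regular edges of level 2, and so on.

In the Yes case, assign $q_j$ sets of the partition to level $j$. Put $(v,i)$ on the source side if and only if $i$ is smaller than the level assigned to $v$. Cut the guard paths according to the selection provided by Property~\ref{PLC}. The nominal cost is at most $2J\zeta^{1/4}$. The regular edges cut at level $j$ have total deviation
$$(q_j/q)(sj/J+\sigma)\le1/J.$$
An attack contains at most one guard. By Property~\ref{PGuard}, its total deviation is at most 1. Thus $\OPT\le1+2J\zeta^{1/4}$.

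In the No case, consider any cut. If the source side has volume in $[\gamma,1-\gamma]$ in some layer, the nominal cost is at least $\kappa\zeta^{-1/4}\ge s+\sigma$. Otherwise, this volume falls from more than $1-\gamma$ at index $j-1$ to less than $\gamma$ at index $j$, for some $j\in\{1,\ldots,J\}$. The regular edges cut at level $j$ then have total deviation at least $(1-2\gamma)(sj/J+\sigma)$.

The cut meets every guard path. By Property~\ref{PLC}, it contains $s$ guards of level $j$ with a common scale and distinct directions. Together with the regular edges cut at this level, they form an attack of total deviation at least
$$s(1-j/J)+(1-2\gamma)(sj/J+\sigma)\ge(1-2\gamma)(s+\sigma).$$
Hence $\OPT\ge(1-2\gamma)(s+\sigma)$, and the last inequality in (\ref{gap}) completes the proof.
\end{proof}

\section{Conclusions}

Table~\ref{tab} summarizes the results. Each listed ratio can be approached arbitrarily closely in polynomial time, and cannot be improved by a fixed amount under the stated condition.

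\begin{table}[!htbp]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Nominal problem & Threshold & Condition for optimality & Reference\\ \hline\hline
Any, with an $\alpha$-solver & $s/(1-e^{-s/\alpha})$ & black-box access & Theorems \ref{TUpper}, \ref{TOracle}\\ \hline
Source-sink cut & $s/(1-e^{-s})$ & SSEH, P $\ne$ NP & Theorems \ref{TUpper}, \ref{TCut}\\ \hline
Shortest path & $s$ & P $\ne$ NP & Corollary \ref{CPath}, Theorem \ref{TPath}\\ \hline
Spanning tree & $s$ & P $\ne$ NP & Corollary \ref{CPath}, Theorem \ref{TPath}\\ \hline
\end{tabular}
\caption{Approximation thresholds of {\sc Multi-Dis}$(s)$ for fixed $s$ and weights encoded in binary.}\label{tab}
\end{table}

The degree of the polynomial running time grows quickly with $s$ and $1/\varepsilon$, and we have not tried to optimize it. Our results do not determine the threshold for $s\ge2$ when the weights are polynomially bounded, or for the selection problems of \cite{LBGKP}, where we prove only the upper bound. It would also be interesting to know whether (\ref{rho}) remains attainable with several budgets when each cost can take more than two values.

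\end{document}
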